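# Bayesian Histograms That Are Minimax in Every Symmetric Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

Posterior concentration for regression histograms is usually measured in the empirical $L_2$ norm, where unknown jump locations cost a logarithmic factor. We study Gaussian regression with one predictor and a step function with an unknown number $K_0$ of steps. We construct a single prior whose posterior concentrates at the minimax rate, up to a universal constant, *simultaneously in every norm that is invariant under permutations and sign changes*. This holds for every $K_0\neq2$, with no condition on the heights or widths of the steps. For $K_0=2$ we show that no procedure has this property. We also determine the minimax rate for each such norm when $K_0\ge3$. In $L_p$ with $p<2$ it is $\sqrt{K_0/n}$, with no logarithm, so knowing the number and location of the jumps would not improve the worst-case rate. The proof compares each partition with those obtained by splitting and merging its cells.

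## 1 Introduction

Regression histograms divide the range of a predictor into cells and fit a constant on each. Bayesian versions, including Bayesian CART [2], put a prior on the partition. A standard way to assess such a prior is to ask how fast the posterior concentrates around the function that generated the data [3].

Van der Pas and Ročková [1] studied this question for a true step function $f_0$. With a prior on partitions into equal blocks, they obtained the rate $\sqrt{K_{f_0}\log(n/K_{f_0})/n}$ in the empirical $L_2$ norm. With balanced blocks they obtained a slightly higher power of the logarithm. Here $K_{f_0}$ is the number of equal or balanced blocks needed to represent $f_0$. It is at least the number of steps $K_0$, and it can be of order $n$ when $K_0=2$. Their theorems assume $K_{f_0}\lesssim\sqrt n$ and a logarithmic bound on the step heights.

An $L_2$ bound says little about how the error is distributed. The error may be small on long cells or large on short ones, and different losses weigh these cases differently. We show that one posterior is optimal for all symmetric norms at once.

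### Related Work

The $L_2$ theory is well developed. Gao, Han and Zhang [4] showed that the minimax rate is $\sqrt{K_0\log(en/K_0)/n}$ for $K_0\ge3$ and $\sqrt{\log\log n/n}$ for $K_0=2$. The posterior oracle inequality of Gao, van der Vaart and Zhou [5] yields the former rate without conditions on heights or widths. Liu, Martin and Shen [6] and Belitser and Ghosal [7] obtained related results with data-dependent priors. Lian [8] obtained the parametric rate on a restricted class without short segments.

Less is known for other losses. Coram and Lalley [9] proved $L_1$ consistency in binary regression. Supremum-norm and pointwise rates for Bayesian trees are available under Hölder smoothness [10, 11]. The closest result to ours is due to Li, Guo and Munk [12]. For bounded step functions, their multiscale estimators attain $\sqrt{\log n}\,(K_0/n)^{\min(1/2,1/p)}$ in $L_p$, while their lower bound lacks the factor $\sqrt{\log n}$. For *monotone* step functions, logarithms are known to disappear when $p<2$ [4, 13]. Level-dependent wavelet thresholding gives exact rates for several losses over Besov balls [14]. We know of no earlier procedure, Bayesian or otherwise, that is minimax over step functions in all $L_p$ norms, or in all symmetric norms.

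We borrow several ingredients. Our height prior and its compensating factor come from [5]. Dirichlet-type cell lengths go back to Green [15]. Our measure of complexity combines the scale calibration of Dümbgen and Spokoiny [16] with the dependence on model size familiar from false discovery rate penalties [17]. Local modifications of a segmentation were used by Verzelen et al. [18] to analyze multiscale penalized least squares. Bounding a posterior by mapping bad configurations to good ones is a Peierls-type argument; see [19] for a related use.

### Our Contributions

Theorem 3.1 gives one event of high posterior probability on which the error is controlled in all symmetric norms. Theorem 3.2 shows that the bound is minimax for each norm when $K_0\ge3$. In $L_p$ the resulting rate is, uniformly in $p$,

$$
\begin{cases}
\sqrt{\dfrac{K_0}{n}\,\min\Big\{\log\dfrac{en}{K_0},\ \dfrac1{2-p}\Big\}}, & 1\le p\le2,\\[3mm]
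\Big(\dfrac{K_0}{n}\Big)^{1/p}\sqrt{\log\dfrac{en}{K_0}+\min\{p,\log K_0\}}, & 2\le p\le\infty .
\end{cases}\tag{1}
$$

The case $p=2$ sharpens the rates of [1] and recovers the rate from [5]. The case $p<2$ has no logarithmic factor, which the priors of [1] cannot achieve (Remark 3.2).

Theorem 3.3 allows an arbitrary $f_0$. In $L_p$ with $p<2$, the error is at most a constant times the root mean squared error of the best histogram chosen by an oracle. Finally, Theorem 3.4 shows that simultaneous minimaxity is impossible when $K_0=2$.

### Notation

We identify a function with its vector of values at the design points. An *interval* $I$ is a nonempty set of consecutive indices in $\{1,\dots,n\}$, with cardinality $|I|$. A *family* is a collection of disjoint intervals, and a *partition* is a family covering $\{1,\dots,n\}$. We write $\bar v_I$ for the average of $v$ on $I$, and $P_{\mathcal I}v=\sum_{I\in\mathcal I}\bar v_I\mathbb I_I$ for the orthogonal projection associated with a family $\mathcal I$.

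The Euclidean norm is $\|\cdot\|_2$, and $\|v\|_{n,p}=(n^{-1}\sum_i|v_i|^p)^{1/p}$. A norm $\|\cdot\|$ is *symmetric* if it is invariant under permutations and sign changes of the coordinates. We use the Ky Fan dominance principle [20]: if for every $t$ the sum of the $t$ largest entries of $|u|$ is at most that of $|v|$, then $\|u\|\le\|v\|$ for every symmetric norm. In particular, symmetric norms are monotone in $|v|$ and satisfy $\|P_{\mathcal I}v\|\le\|v\|$.

We put $\log_+=\max(\log,0)$. Unless stated otherwise, the constants $c,C$ and those implicit in $\lesssim$ and $\asymp$ are universal.

## 2 Bayesian Histograms with Softly Balanced Cells

Let $n\ge3$, let $x_1<\dots<x_n$ be fixed, and suppose that

$$
Y_i=f_0(x_i)+\xi_i,\qquad \xi_i\overset{iid}{\sim}\mathcal N(0,1),\qquad i=1,\dots,n.
$$

Denote by $\mathcal F_K$ the set of functions with at most $K$ steps. The prior draws a size $K$, a partition $\Omega$ with $K$ cells, and heights $\beta$, and then sets $f=\sum_{A\in\Omega}\beta_A\mathbb I_A$. It is built from the weights

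$$
w(\Omega)=\prod_{A\in\Omega}\frac1{|A|}\Big(\frac{K|A|}{en}\Big)^a=\Big(\frac K{en}\Big)^{aK}\prod_{A\in\Omega}|A|^{a-1},\qquad K=|\Omega|.\tag{2}
$$

We fix $a=400$. Any larger value also works, with constants depending on $a$.

### 2.1 Prior on the Number of Steps

Let $W_K=\sum_{|\Omega|=K}w(\Omega)$ and $\gamma_K=(2\pi)^{-K/2}\int_{\mathbb R^K}e^{-\|z\|_2}dz$. We take

$$
\pi(K)\propto\gamma_KW_K,\qquad K=1,\dots,n.\tag{3}
$$

As in [5], the factor $\gamma_K$ cancels the normalizing constant of the height prior.

### 2.2 Prior on Partitions

Given $K$, we take

$$
\pi(\Omega\mid K)=w(\Omega)/W_K\ \propto\ \prod_{A\in\Omega}|A|^{a-1}.\tag{4}
$$

This is a discrete Dirichlet distribution on the cell lengths. It favors balanced partitions but excludes none.

**Definition 2.1 (Complexity of a Family).** For a family $\mathcal I$ of $m$ intervals, put

$$
H(\mathcal I)=\sum_{I\in\mathcal I}\Big(1+\log_+\frac{n}{m|I|}\Big),\qquad H(\emptyset)=0.
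$$

The next lemma shows that $H$ bounds the prior cost of cutting a family out of a partition, provided that the cuts have some freedom to move.

**Definition 2.2 (Cores).** Let $q=\lceil|I|/6\rceil$. A *core* of $I$ is obtained by removing between $q-1$ and $2q-2$ points from each end of $I$, the two numbers being chosen separately. A *selection* $\mathcal J$ from a family $\mathcal I$ consists of one core of each member.

An interval $I$ has $q^2\ge|I|^2/36$ cores, each of length at least $|I|/3$. Hence every selection satisfies $H(\mathcal J)\le3H(\mathcal I)$.

We write $\mathcal I\prec\Omega$ if $\mathcal I$ is nonempty and each of its members lies in a cell of $\Omega$. In that case, $\Omega\vee\mathcal J$ denotes the partition obtained by cutting $\Omega$ at both ends of each member of $\mathcal J$. The members of $\mathcal J$ are then cells of $\Omega\vee\mathcal J$.

**Lemma 2.1.**

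(i) *If $t\ge|\mathcal I|$, then $H(\mathcal I)\le t+\sum_{I\in\mathcal I}\log_+\frac n{t|I|}$. In particular, removing or enlarging intervals does not increase $H$.*

(ii) *For every partition $\Omega$, we have $\sum_{\emptyset\ne\mathcal A\subset\Omega}e^{-2H(\mathcal A)}\le1$.*

(iii) *If $\mathcal I\prec\Omega$, then $\sum_{\mathcal J}w(\Omega\vee\mathcal J)\ge e^{-9aH(\mathcal I)}w(\Omega)$, where the sum runs over all selections from $\mathcal I$.*

*Proof.* Write $m=|\mathcal I|$. The inequality in (i) follows from $m+m\log(t/m)\le t$. Applying it to a subfamily with $t=m$ gives the claim about removal. The claim about enlargement is immediate.

In (ii), the subfamilies of size $m$ contribute at most

$$
e^{-2m}\sum_{|\mathcal A|=m}\prod_{A\in\mathcal A}\frac{m|A|}n\le e^{-2m}\frac{m^m}{m!}\le e^{-m},
$$

and these bounds sum to less than one.

For (iii), fix a selection $\mathcal J$. A cell $A\in\Omega$ that contains $m_A\ge1$ cores is cut into these cores and at most $m_A+1$ gaps. Set aside a longest piece. Its length is at least $|A|/(2m_A+1)\ge3^{-m_A}|A|$.

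We charge each remaining piece to a member of $\mathcal I$. A core is charged to its parent interval. A gap is charged to the parent of the adjacent core in the direction of the piece set aside. Each $I$ is then charged at most twice. Moreover, a piece charged to $I$ has length at least $|I|/12$. This is clear for a core, and for any piece when $q=1$. When $q\ge2$, an adjacent gap contains at least $q-1\ge|I|/12$ of the removed points.

If $d$ pieces are charged, the new partition has $K+d\ge m$ cells, so $(K+d)^{K+d}/K^K\ge m^d$. By (2),

$$
\frac{w(\Omega\vee\mathcal J)}{w(\Omega)}\ge3^{-am}\prod_{B\text{ charged}}\Big(\frac m{en}\Big)^a|B|^{a-1}.
$$

Put $\rho_I=e^{-1}\min(1,m|I|/n)$, so that $\prod_I\rho_I=e^{-H(\mathcal I)}$. A factor charged to $I$ is at least $|I|^{-1}(\rho_I/12)^a$, and this lower bound is at most one. The ratio is therefore at least

$$
432^{-am}\,e^{-2aH(\mathcal I)}\prod_{I\in\mathcal I}|I|^{-2}.
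$$

There are at least $36^{-m}\prod_I|I|^2$ selections. Since $m\le H(\mathcal I)$ and $a\log432+\log36\le7a$, the claim follows. ∎

The same quantity controls the noise.

**Lemma 2.2.** *For every $\tau>0$, with probability at least $1-e^{-\tau}$,*

$$
\|P_{\mathcal I}\xi\|_2^2\le80H(\mathcal I)+4\tau\qquad\text{for all families }\mathcal I.\tag{5}
$$

*Proof.* Give $I$ the label $(j,l)$, where $2^j\le|I|<2^{j+1}$ and $l$ is the smallest multiple of $2^j$ in $I$. Disjoint intervals have different labels, and there are at most $n2^{-j}$ labels at scale $j$.

The sum of $\xi$ over an interval labeled $(j,l)$ splits into a backward partial sum from $l$ with at most $2^j$ terms and a forward partial sum from $l+1$ with at most $2^{j+1}$ terms. By Doob's $L_2$ inequality, the maximum of $|I|\bar\xi_I^2$ over intervals with a given label has mean at most $(2+2\sqrt2)^2\le24$.

For a set $T$ of $m$ labels, let $X_T$ be the maximum of $\|P_{\mathcal I}\xi\|_2$ over families with label set $T$. It is a 1-Lipschitz function of $\xi$ with mean at most $\sqrt{24m}$. Put $h(T)=\sum_{(j,l)\in T}\big(1+\log_+\frac n{m2^j}\big)$. Gaussian concentration gives

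$$
P\big(X_T^2>48m+16h(T)+4\tau\big)\le e^{-4h(T)-\tau}.
$$

Because $\sum_jn2^{-j}\min(1,m2^j/n)^2\le4m$, we have

$$
\sum_{T\neq\emptyset}e^{-4h(T)}\le\sum_{m\ge1}e^{-4m}\frac{(4m)^m}{m!}\le\sum_{m\ge1}(4e^{-3})^m<1.
$$

A union bound finishes the proof, since $m\le H(\mathcal I)$ and $h(T)\le2H(\mathcal I)$ whenever $\mathcal I$ has label set $T$. ∎

### 2.3 Prior on Step Heights

Given $\Omega$, the heights have the elliptical Laplace density

$$
\pi(\beta\mid\Omega)=\gamma_K^{-1}(2\pi)^{-K/2}\Big(\prod_{A\in\Omega}|A|^{1/2}\Big)e^{-\|f\|_2}.\tag{6}
$$

The resulting prior is proper and does not depend on the responses. Let $G\sim\mathcal N(0,I_n)$ be an auxiliary vector. Integrating in the coordinates $|A|^{1/2}\beta_A$ gives

$$
\Pi(\Omega\mid Y)\propto w(\Omega)Z(\Omega),\qquad Z(\Omega)=e^{\|P_\Omega Y\|_2^2/2}\,E_G\,e^{-\|P_\Omega(Y+G)\|_2}.
$$

Given $\Omega$ and $Y$, the law of $f-P_\Omega Y$ is that of $P_\Omega G$ reweighted by $e^{-\|P_\Omega(Y+G)\|_2}$.

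**Lemma 2.3.**

(i) *If $\Omega'$ refines $\Omega$ and has $d$ more cells, and $Q=P_{\Omega'}-P_\Omega$, then*

$$
\tfrac14\|QY\|_2^2-2d\le\log\frac{Z(\Omega')}{Z(\Omega)}\le\tfrac12\|QY\|_2^2.
$$

(ii) *If $\mathcal A\subset\Omega$ has $m\ge1$ members, then $E\big[\exp(\|P_{\mathcal A}(f-Y)\|_2^2/8)\mid\Omega,Y\big]\le e^{4m}$.*

*Proof.* In (i) we may assume $d\ge1$. We have

$$
0\le\|P_{\Omega'}(Y+G)\|_2-\|P_\Omega(Y+G)\|_2\le\|QY\|_2+\|QG\|_2 .
$$

The first inequality gives the upper bound. For the lower bound, $QG$ is independent of $P_\Omega G$, and $Ee^{-\|QG\|_2}\ge e^{-\sqrt d}$ by Jensen's inequality. Now use $y^2/2-y\ge y^2/4-1$.

For (ii), let $\chi=\|P_{\mathcal A}G\|_2$. Deleting $P_{\mathcal A}G$ from the weight changes it by a factor between $e^{-\chi}$ and $e^{\chi}$, and what remains is independent of $\chi$. Since $\chi\le\chi^2/8+2$, the expectation is at most

$$
Ee^{\chi^2/8+\chi}\big/Ee^{-\chi}\le e^2\,2^{m/2}e^{\sqrt m}\le e^{4m}.\qquad∎
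$$

## 3 Main Results

We first describe the rate. Informally, $m$ bumps of total length $L$ can hide in the noise if their height is of order $\sqrt{(m/L)\log(en/L)}$. The following definition allows a budget of $K$ bumps to be divided among several scales.

**Definition 3.1 (Rate of a Symmetric Norm).** A *$K$-profile* is a vector of the form

$$
v=\max_i\sqrt{\frac{m_i}{L_i}\log\frac{en}{L_i}}\ \mathbb I_{[1,L_i]},
$$

where the maximum is taken coordinatewise and the integers $1\le m_i\le L_i\le n$ satisfy $\sum_im_i\le K$. For a symmetric norm, $\varepsilon(K)=\varepsilon_{\|\cdot\|}(K)$ is the largest norm of a $K$-profile.

**Lemma 3.1.**

(i) *The function $\varepsilon$ is nondecreasing, and $\varepsilon(K+K')\le\varepsilon(K)+\varepsilon(K')$.*

(ii) *Let $u\ge0$ be constant on the cells of a partition $\Lambda$. If $\|P_{\mathcal I}u\|_2^2\le H(\mathcal I)$ for all $\mathcal I\subset\Lambda$, then $\|u\|\le8\varepsilon(|\Lambda|)$ for every symmetric norm.*

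*Proof.* Monotonicity is clear. For subadditivity, write $m_i=m_i'+m_i''$ with $\sum m_i'\le K$ and $\sum m_i''\le K'$, discard zero terms, and use $\sqrt{m_i}\le\sqrt{m_i'}+\sqrt{m_i''}$.

For (ii), consider each $i\in\mathbb Z$ for which some cell has $2^i<u\le2^{i+1}$. Let $m_i$ be the number of such cells and $L_i$ their total length. Those of length at least $L_i/(2m_i)$ have total length at least $L_i/2$. Apply the hypothesis to this subfamily, and use Lemma 2.1(i) with $t=m_i$:

$$
4^iL_i/2\le m_i+m_i\log(2n/L_i)\le2m_i\log(en/L_i).
$$

Let $v$ be the $|\Lambda|$-profile of the pairs $(m_i,L_i)$. Then

$$
y:=\sum_i2^{i+1}\mathbb I_{[1,L_i]}\le4\max_i2^i\mathbb I_{[1,L_i]}\le8v.
$$

The $t$ largest entries of $u$ sum to at most $\sum_i2^{i+1}\min(t,L_i)=y_1+\dots+y_t$. Ky Fan dominance gives $\|u\|\le\|y\|\le8\|v\|$. ∎

### 3.1 Posterior Concentration for Step Functions

**Theorem 3.1 (All Symmetric Norms).** *Let $\Pi$ be the prior given by (3), (4) and (6). For all $1\le K_0\le n$, all $f_0\in\mathcal F_{K_0}$ and all $M>0$,*

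$$
E_{f_0}\Pi\Big(f:\ \|f-f_0\|>M\varepsilon_{\|\cdot\|}(K_0)\ \text{ for some symmetric norm }\|\cdot\|\ \Big|\ Y\Big)\le4e^{-cM^{2/3}}.
$$

We comment on the statement before proving it. First, the posterior mass above tends to zero in probability for every sequence $M=M_n\to\infty$, uniformly in $K_0$ and $f_0$. Second, the quantifier over norms is inside the posterior probability, so the loss may be chosen after seeing the data. Third, integrating the tail and applying Jensen's inequality shows that the posterior mean has risk $O(\varepsilon(K_0))$ in every symmetric norm.

For use in Section 3.3, the proof allows an arbitrary $f_0$. Fix $1\le k\le n$ and $g\in\mathcal F_k$, and put $r=f_0-g$. Let $\Gamma$ be a partition with at most $k$ cells on which $g$ is constant. Theorem 3.1 concerns the case $g=f_0$, $k=K_0$.

Given a partition $\Omega$ with $K$ cells, form $\Omega^\circ$ by merging, for each $B\in\Gamma$, all cells of $\Omega$ contained in $B$. At most $k-1$ cells of $\Omega$ straddle a boundary of $\Gamma$, so $K^\circ=|\Omega^\circ|<2k$. Inside each cell of $\Omega^\circ$, mark the leftmost longest cell of $\Omega$. Let $\mathcal U$ be the family of the $K-K^\circ$ unmarked cells, and put

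$$
S=\sum_{A\in\mathcal U}\log_+\frac n{K|A|}.
$$

For $\tau\ge1$, consider three properties of a posterior draw $(\Omega,f)$.

**(C1)** $K+S\le2ak+\|r\|_2^2+5\tau$.

**(C2)** Every $\mathcal I\prec\Omega$ has a selection $\mathcal J$ with $\|P_{\mathcal J}(Y-P_\Omega Y)\|_2^2\le40aH(\mathcal I)+4\tau$.

**(C3)** Every $\mathcal A\subset\Omega$ satisfies $\|P_{\mathcal A}(f-Y)\|_2^2\le48H(\mathcal A)+8\tau$.

Property (C1) says that the partition has few superfluous cells. Property (C2) says that it leaves no detectable structure in the residuals. Property (C3) keeps the heights close to the cell averages.

*Proof of Theorem 3.1.* We show that on the event (5), each property fails with posterior probability at most $e^{-\tau}$.

**(C1).** We compare $\Omega$ with $\Omega^\circ$. A marked cell is no longer than the cell of $\Omega^\circ$ containing it, so (2) gives

$$
\frac{w(\Omega)}{w(\Omega^\circ)}\le\Big(\frac K{K^\circ}\Big)^{aK^\circ}\prod_{A\in\mathcal U}\frac1{|A|}\Big(\frac{K|A|}{en}\Big)^a.
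$$

The inequality $\log_+y\le y/e$ yields

$$
K^\circ\log\frac K{K^\circ}\le\frac Ke,\qquad\sum_{A\in\mathcal U}\log\frac{K|A|}{en}\le-(K-2k)-S+\frac Ke .
$$

Since $1-2/e>1/4$, we obtain

$$
\frac{w(\Omega)}{w(\Omega^\circ)}\le e^{2ak-a(K/4+S)}\prod_{A\in\mathcal U}|A|^{-1}.\tag{7}
$$

Next, let $\mathcal M$ consist of the cells of $\Omega$ that are not cells of $\Omega^\circ$. Each marked member of $\mathcal M$ is at least as long as an unmarked cell with which it was merged. Lemma 2.1(i) with $t=K$ therefore gives $H(\mathcal M)\le K+2S$.

The projection $Q=P_\Omega-P_{\Omega^\circ}$ satisfies $Qg=0$, and its range lies in that of $P_{\mathcal M}$. By Lemma 2.3(i) and (5),

$$
\log\frac{Z(\Omega)}{Z(\Omega^\circ)}\le\|r\|_2^2+\|P_{\mathcal M}\xi\|_2^2\le\|r\|_2^2+80(K+2S)+4\tau.\tag{8}
$$

Put $\Delta=2ak+\|r\|_2^2+4\tau$. As $a\ge400$, inequalities (7) and (8) imply

$$
e^{K+S}\,\Pi(\Omega\mid Y)\le\Pi(\Omega^\circ\mid Y)\,e^{\Delta-4K-S}\prod_{A\in\mathcal U}|A|^{-1}\le\Pi(\Omega^\circ\mid Y)\,e^{\Delta-4K}\Big(\frac Kn\Big)^{d},
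$$

where $d=K-K^\circ$.

Given $\Omega^\circ$ and $K$, the partition $\Omega$ is determined by three pieces of information: the number of its cells in each cell of $\Omega^\circ$, which of its $K$ cells are marked, and the lengths of the unmarked cells from left to right. There are at most $2^K\cdot2^K\cdot\binom nd$ possibilities. Also $\binom nd(K/n)^d\le K^d/d!\le e^K$. Summing over $\Omega$ gives

$$
E\big[e^{K+S}\mid Y\big]\le e^\Delta\sum_{K\ge1}(4e^{-3})^K\le e^\Delta,
$$

and Markov's inequality proves the claim.

**(C2).** For each $\Omega$ violating (C2), fix a family $\mathcal I\prec\Omega$ all of whose selections violate the bound. Let $\mathcal J$ be one of these selections and put $\Omega'=\Omega\vee\mathcal J$. Since $\mathcal J\subset\Omega'$,

$$
\|(P_{\Omega'}-P_\Omega)Y\|_2^2\ge\|P_{\mathcal J}(Y-P_\Omega Y)\|_2^2>40aH(\mathcal I)+4\tau .
$$

At most $2|\mathcal I|\le2H(\mathcal I)$ cells have been added. Lemma 2.3(i) thus gives $Z(\Omega')\ge e^{(10a-4)H(\mathcal I)+\tau}Z(\Omega)$. Combining this with Lemma 2.1(iii) and $H(\mathcal J)\le3H(\mathcal I)$, we get

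$$
\Pi(\Omega\mid Y)\le e^{-\tau-(a-4)H(\mathcal I)}\sum_{\mathcal J}\Pi(\Omega\vee\mathcal J\mid Y)\le e^{-\tau}\sum_{\mathcal J}e^{-4H(\mathcal J)}\,\Pi(\Omega\vee\mathcal J\mid Y).
$$

The partition $\Omega$ is recovered from $(\Omega',\mathcal J)$ by deleting some of the cuts at the ends of the members of $\mathcal J$. Hence each pair $(\Omega',\mathcal J)$ arises from at most $4^{|\mathcal J|}\le e^{2H(\mathcal J)}$ partitions $\Omega$. By Lemma 2.1(ii), the violating partitions have total posterior mass at most

$$
e^{-\tau}\sum_{\Omega'}\Pi(\Omega'\mid Y)\sum_{\emptyset\ne\mathcal J\subset\Omega'}e^{-2H(\mathcal J)}\le e^{-\tau}.
$$

**(C3).** Condition on $\Omega$. By Lemma 2.3(ii) and Markov's inequality, a given nonempty $\mathcal A$ violates the bound with probability at most $e^{4|\mathcal A|-6H(\mathcal A)-\tau}\le e^{-2H(\mathcal A)-\tau}$. Sum over $\mathcal A$ using Lemma 2.1(ii).

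**Conclusion.** Under the joint law of the data and the posterior draw, (5) and (C1)–(C3) all hold with probability at least $1-4e^{-\tau}$. We work on this event.

Let $\mathcal I\prec\Omega$, let $\mathcal J$ be the selection provided by (C2), and let $\mathcal A$ consist of the cells of $\Omega$ that contain a member of $\mathcal I$. Then $H(\mathcal A)\le H(\mathcal I)$ by Lemma 2.1(i). Since $f-P_\Omega Y$ is constant on cells, $\|P_{\mathcal J}(f-P_\Omega Y)\|_2\le\|P_{\mathcal A}(f-Y)\|_2$. Apply (C3), (C2) and (5) to the three terms of

$$
f-f_0=(f-P_\Omega Y)+(P_\Omega Y-Y)+\xi .
$$

This gives $\|P_{\mathcal J}(f-f_0)\|_2^2\le C\tau H(\mathcal I)$.

Let $\Lambda$ be the common refinement of $\Omega$ and $\Gamma$, and define

$$
u=\big(|f-g|-3P_\Lambda|r|\big)_+ .
$$

This vector is constant on the cells of $\Lambda$. If $J$ is a core of $I\in\Lambda$, the average of $|r|$ on $J$ is at most three times its average on $I$. Hence $\bar u_I\le\big|\overline{(f-f_0)}_J\big|$. Using $|I|\le3|J|$ again, we find

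$$
\|P_{\mathcal I}u\|_2^2\le C\tau H(\mathcal I)\qquad\text{for all }\mathcal I\subset\Lambda.\tag{9}
$$

Moreover, $|f-f_0|\le u+3P_\Lambda|r|+|r|$, so that

$$
\|f-f_0\|\le\|u\|+4\|r\|\qquad\text{for every symmetric norm.}\tag{10}
$$

Put $D=k+\lceil\|r\|_2^2\rceil$. By (C1), $|\Lambda|\le K+k\le C\tau D$. Lemma 3.1, applied to $u/\sqrt{C\tau}$, turns (9) and (10) into

$$
\|f-f_0\|\le4\|f_0-g\|+C\tau^{3/2}\varepsilon_{\|\cdot\|}(D)\qquad\text{for every symmetric norm.}\tag{11}
$$

Take $g=f_0$, $k=K_0$ and $\tau=(M/C)^{2/3}$. If this $\tau$ is below one, then $4e^{-\tau}>1$ and there is nothing to prove. ∎

**Remark 3.1 (Constant Functions).** For $K_0=1$ the proof gives more. Here $\Lambda=\Omega$, and the only marked cell has length at least $n/K$, so $H(\Omega)=K+S\le C\tau$. Every cell therefore has length at least $ne^{-C\tau}$, and (9) gives $\max_i|f_i-f_{0,i}|\le C\tau e^{C\tau}n^{-1/2}$. Thus the posterior concentrates at the rate $n^{-1/2}\|(1,\dots,1)\|$ in all symmetric norms at once. This is the minimax rate for a single normal mean.

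**Remark 3.2 (The Priors of [1]).** Both priors of [1] use standard normal heights, $\pi(K)\propto K^{-c_1K}$, and cells of length at least $c_2n/K$, for constants $c_1,c_2>0$. They cannot attain (1) for $p<2$.

To see this, let $n$ be even, and let $f_0$ equal $\delta$ on the first half and $-\delta$ on the second, where $n\delta^2=\frac14\log n$. The Bayes factor of a partition with $K\ge2$ cells against the trivial partition is at most

$$
(1+n)^{1/2}(1+c_2n/K)^{-K/2}\exp\big(\|f_0\|_2^2+\|P_\Omega\xi\|_2^2\big).
$$

We have $(1+c_2n/K)^{K/2}\ge1+c_2n/2$ and $H(\Omega)\le K(1+\log_+(1/c_2))$. On the event (5), the Bayes factor is therefore at most $n^{-1/4}e^{C'K+4\tau}$, with $C'$ depending on $c_2$. Since $\sum_KK^{-c_1K}e^{C'K}<\infty$, the posterior concentrates on constant functions. Their $\|\cdot\|_{n,1}$ error is at least $\delta=\frac12\sqrt{\log n/n}$.

### 3.2 Minimax Rates

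Let $R_{\|\cdot\|}(K)=\inf_{\hat f}\sup_{f_0\in\mathcal F_K}E_{f_0}\|\hat f-f_0\|$. Estimators may be randomized, so the lower bound below also applies to a draw from any posterior.

**Theorem 3.2 (Optimality).** *For $3\le K\le n$, every symmetric norm and every estimator $\hat f$,*

$$
\sup_{f_0\in\mathcal F_K}P_{f_0}\big(\|\hat f-f_0\|\ge c\,\varepsilon(K)\big)\ge\tfrac1{28}.
$$

*Consequently $R_{\|\cdot\|}(K)\asymp\varepsilon_{\|\cdot\|}(K)$.*

*Proof.* Let $k=\lfloor(K-1)/2\rfloor$. Then $K\le4k$, so by Lemma 3.1(i) some $k$-profile $v$ has $\|v\|\ge\varepsilon(K)/4$.

Sort its pairs into classes $j\ge0$ according to $n4^{-j-1}<L\le n4^{-j}$. In each nonempty class, keep a pair of greatest height. Call it $(m_j,L_j)$ and its height $h_j$. Then $v\le\max_jh_j\mathbb I_{[1,n4^{-j}]}$. By the triangle inequality, we can retain either the class $j=0$ alone or the classes $j\ge1$ alone, so that

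$$
v'=\max_{j\text{ retained}}h_j\mathbb I_{[1,n4^{-j}]}\qquad\text{satisfies}\qquad\|v'\|\ge\varepsilon(K)/8 .
$$

For each retained $j$, lay out $m_j$ blocks, each consisting of $2^j$ slots of length $b_j=\lfloor L_j/m_j\rfloor$. All blocks can be made disjoint, because their total length is at most $\sum_{j\text{ retained}}n2^{-j}\le n$.

Independently in each block, choose a slot and a sign uniformly at random. Let $f_0$ equal $\pm\sqrt{(j+1)\log2/(2b_j)}$ on the chosen slots and zero elsewhere. There are at most $k$ bumps, so $f_0\in\mathcal F_K$. By symmetry, all realizations have the same norm $\rho$.

Since $h_j^2\le4(j+1)\log2/b_j$, the bumps of class $j$ have height at least $h_j/3$. They cover $m_jb_j\ge L_j/2>n4^{-j}/8$ points. Hence $v'$ is a sum of eight vectors, each dominated by a permutation of $3|f_0|$. It follows that $\rho\ge\|v'\|/24\ge\varepsilon(K)/192$.

Given $\hat f$, let $\tilde f$ be a realization nearest to it, so that $\|\tilde f-f_0\|\le2\|\hat f-f_0\|$. In a block of class $j$, $\tilde f$ guesses one of $N=2^{j+1}$ equally likely alternatives. The data outside this block act as independent randomization. Each alternative has squared Euclidean norm $\frac12\log N$, so its likelihood ratio against pure noise has second moment $N^{1/2}$. Let $p_1,\dots,p_N$ be the probabilities of the guesses when the block contains pure noise. By Cauchy–Schwarz, the guess is correct with probability at most

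$$
\frac1N\sum_{l=1}^NN^{1/4}\sqrt{p_l}\le N^{-1/4}\le2^{-1/4}<\frac67 .
$$

Let $\eta_B$ indicate a wrong guess in block $B$, and let $\phi_B$ be the positive bump in the first slot of $B$. A wrong guess implies $|\tilde f-f_0|\ge|f_0|$ on $B$. Symmetry, monotonicity and Jensen's inequality give

$$
E\|\tilde f-f_0\|\ge E\Big\|\sum_B\eta_B\phi_B\Big\|\ge\Big\|\sum_B(E\eta_B)\phi_B\Big\|\ge\rho/7 .
$$

As $\|\tilde f-f_0\|\le2\rho$, it is at least $\rho/14$ with probability at least $1/28$. This proves the lower bound. The upper bound on $R_{\|\cdot\|}(K)$ is attained by the posterior mean, by Theorem 3.1. ∎

**Corollary 3.1 ($L_p$ Rates).** *For $1\le K_0\le n$ and $1\le p\le\infty$, the rate $\varepsilon(K_0)$ of the norm $\|\cdot\|_{n,p}$ is of the order (1).*

*Proof.* Write $K=K_0$ and $\ell_t=\log(en/t)$. For a $K$-profile $v$, put $\alpha_t=v_t^2/\ell_t$. Then $\alpha\le\max_i(m_i/L_i)\mathbb I_{[1,L_i]}$, so $0\le\alpha_t\le1$ and $\sum_t\alpha_t\le K$. For $s\ge1$ and $N\le n$, Minkowski's inequality and $\int_0^1\log^s(1/y)\,dy=\Gamma(s+1)\le s^s$ give

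$$
\Big(\frac1N\sum_{t\le N}\ell_t^s\Big)^{1/s}\le\log\frac{en}N+\min\{s,\log N\}.\tag{12}
$$

For $2\le p<\infty$, we have $\sum_tv_t^p\le\sum_t\alpha_t\ell_t^{p/2}\le\sum_{t\le K}\ell_t^{p/2}$. The upper bound follows from (12) with $N=K$.

For $p<2$, Hölder's inequality and (12) with $N=n$ and $s=p/(2-p)$ give

$$
\|v\|_{n,p}^2\le\frac Kn\Big(\frac1n\sum_{t\le n}\ell_t^s\Big)^{1/s}\le\frac{2K}{(2-p)n}.\tag{13}
$$

This bound also holds when $K>n$. The other half of the upper bound follows from $\|v\|_{n,p}\le\|v\|_{n,2}$.

For the lower bounds a single pair $(m,L)$ suffices. Its profile has norm $(L/n)^{1/p}\sqrt{m\ell_L/L}$.

If $p\le2$, let $b=\min\{\ell_K,1/(2-p)\}\ge1$, and take $m=K$ and $L=\lceil ne^{1-b}\rceil\in[K,n]$. Then $(L/n)^{1/p-1/2}\ge e^{-1/2}$ and $\ell_L\ge\max(1,b-\log2)\ge b/2$.

If $p\ge2$, let $b=\min\{p,\log K\}$, and take $m=L=\lceil Ke^{-b}\rceil$. Then $(L/n)^{1/p}\ge e^{-1}(K/n)^{1/p}$ and, in the same way, $\ell_L\ge(\ell_K+b)/2$. The case $p=\infty$ follows by taking limits. ∎

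### 3.3 Posterior Concentration for General Functions

In the spirit of ideal adaptation [21], define the risk of the best fixed histogram,

$$
D^*(f_0)=\min_\Gamma E_{f_0}\|P_\Gamma Y-f_0\|_2^2=\min_\Gamma\big\{|\Gamma|+\|f_0-P_\Gamma f_0\|_2^2\big\},
$$

where $\Gamma$ ranges over all partitions.

**Theorem 3.3 (Oracle Inequalities).** *Let $f_0\in\mathbb R^n$ be arbitrary and let $\tau\ge1$. Each of the following statements has expected posterior probability at least $1-4e^{-\tau}$:*

$$
\|f-f_0\|_{n,p}^2\le\frac{C\tau^3}{2-p}\,\frac{D^*(f_0)}n\qquad\text{for all }1\le p<2;\tag{14}
$$

$$
\|f-f_0\|_2^2\le C\tau^2\min_{1\le k\le n}\ \min_{g\in\mathcal F_k}\Big\{\|f_0-g\|_2^2+k\log\frac{en}k\Big\}.\tag{15}
$$

*Proof.* For (14), take the minimizing $\Gamma$, and put $g=P_\Gamma f_0$ and $k=|\Gamma|$. Then $D\le2D^*(f_0)$ and $\|f_0-g\|_{n,p}^2\le D^*(f_0)/n$. Apply (11) and (13).

For (15), take the minimizing $k$ and $g$. The cells of $\Lambda$ are the members of $\mathcal U$ and at most $K^\circ+k\le3k$ others. Lemma 2.1(i) with $t=K+k$ gives

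$$
H(\Lambda)\le K+k+S+3k\log(n/k).
$$

Now combine (C1), inequality (9) with $\mathcal I=\Lambda$, and (10). ∎

**Remark 3.3.** Inequality (15) recovers the $L_2$ oracle rate of [5], with a larger leading constant. Inequality (14) contains no logarithm. For example, let $x_i=i/n$ and let $f_0$ be piecewise Hölder of order $\alpha\le1$ with finitely many pieces. An equispaced partition refined at the jumps gives $D^*(f_0)=O(n^{1/(2\alpha+1)})$. The posterior therefore concentrates at the rate $n^{-\alpha/(2\alpha+1)}$ in every $L_p$ with $p<2$.

### 3.4 The Case of Two Steps

Theorems 3.1 and 3.2 and Remark 3.1 give simultaneous minimaxity for every $K_0\ne2$. For $K_0=2$, the posterior attains the minimax rate of $\mathcal F_3$. The next result shows that no procedure is simultaneously minimax on $\mathcal F_2$.

**Theorem 3.4 (Two Steps).** *For all sufficiently large $n$ and every estimator $\hat f$, there are a symmetric norm and an $f_0\in\mathcal F_2$ such that*

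$$
P_{f_0}\Big(\|\hat f-f_0\|\ge c\sqrt{\log\log n}\ R_{\|\cdot\|}(2)\Big)\ge\tfrac13 .
$$

*Proof.* Let $\|v\|_{(b)}$ be the sum of the $b$ largest entries of $|v|$. We first establish

$$
R_{\|\cdot\|_2}(2)\lesssim\sqrt{\log\log(16n)},\qquad R_{\|\cdot\|_{(b)}}(2)\lesssim\sqrt b .\tag{16}
$$

The first bound follows from the result $\inf_{\hat f}\sup_{f_0\in\mathcal F_2}E\|\hat f-f_0\|_2^2\lesssim\log\log(16n)$ of [4].

For the second, we use pairwise comparisons in the manner of Birgé [22]. For $g\in\mathcal F_2$, let

$$
T(g)=\max_I\ \min(|I|,b)\,\big|\overline{(Y-g)}_I\big|,
$$

where $I$ ranges over the cells obtained by cutting at the jump of $g$, if any, and at no more than one other point. Let $\hat g$ minimize $T$ over $\mathcal F_2$ to within one. The difference $\hat g-f_0$ is constant on at most three cells, each of which appears in both $T(\hat g)$ and $T(f_0)$. Thus

$$
\|\hat g-f_0\|_{(b)}\le3\{T(\hat g)+T(f_0)\}\le6T(f_0)+3 .
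$$

Every interval in $T(f_0)$ starts or stops at an end of the sample or at the jump of $f_0$. Applying Doob's inequality on the ranges $l\le b$ and $2^ib<l\le2^{i+1}b$ gives

$$
ET(f_0)\le4E\max_{l\le n}\min(1,b/l)\,|\xi_1+\dots+\xi_l|\le8\sqrt b+8\sum_{i\ge0}2^{-i}\sqrt{2^{i+1}b}\lesssim\sqrt b .
$$

This proves (16).

Now let $N=\lfloor\log_2n\rfloor$ and $\mu^2=\frac14\log N$. For $1\le j\le N$, put

$$
b_j=2^{j-1},\qquad\theta_j=\mu b_j^{-1/2}\,\mathbb I_{[1,2b_j]}\in\mathcal F_2,\qquad e_j=b_j^{-1/2}\,\mathbb I_{(b_j,2b_j]} .
$$

The $e_j$ are orthonormal, $\langle\theta_j,e_j\rangle=\mu$, and $\|\theta_j\|_2^2=2\mu^2$. By Bessel's inequality, at most $4N^{1/4}$ of the events

$$
A_j=\big\{\langle\hat f,e_j\rangle\ge\mu/2,\ \|\hat f\|_2\le N^{1/8}\mu\big\}
$$

can occur together. So under pure noise some $j$ has $P_0(A_j)\le4N^{-3/4}$. Cauchy–Schwarz gives

$$
P_{\theta_j}(A_j)\le e^{\mu^2}P_0(A_j)^{1/2}\le2N^{-1/8}.
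$$

Outside $A_j$, either $\|\hat f-\theta_j\|_2\ge(N^{1/8}-\sqrt2)\mu$ or $\|\hat f-\theta_j\|_{(b_j)}\ge\mu\sqrt{b_j}/2$. For large $n$, one of these two events has $P_{\theta_j}$-probability at least $1/3$. Comparison with (16) completes the proof. ∎

## 4 Discussion

One Bayesian histogram adapts both to the number of steps and to the choice of symmetric norm, except at $K_0=2$, where no procedure can. The reason is that the single quantity $H$ controls the noise on a family of intervals and the prior cost of cutting that family out of a partition. The remaining errors are then no larger, in any symmetric norm, than a constant multiple of signals that no estimator can recover.

We have not optimized the constants, including the Dirichlet parameter $a$. Our results assume a known noise variance and a single predictor. It remains open whether the uniform prior on splits ($a=1$), with a suitable prior on $K$, has the same property, and whether the splitting and merging argument extends to trees in several dimensions.
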